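# AN ELEMENTARY PROOF OF THE SUPREMUM LAW FOR A GAUSSIAN PROCESS IN SEQUENTIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** A short proof is given of Prakasa Rao's limit theorem for the supremum of the Gaussian process attached to a sequential delta-sequence density estimator. No normal comparison inequality, second moment method or concentration inequality is used. The lower bound is proved under weaker hypotheses than the original ones. The upper bound, and hence the limit, is proved under a weakened form of the original increment condition. An example shows that the limit theorem is false if that condition is omitted.

## 1. INTRODUCTION

Density estimation by delta-sequences is due to Walter and Blum (1979). Prakasa Rao (1979), cited below as PR, combined it with the recursive kernel estimators of Yamato and Deheuvels. After two pointwise results, which are not treated here, PR studies a Gaussian process with the covariance of the normalized estimator. The principal result, Theorem 3.4, gives the exact growth of its supremum. It consists of a lower bound (Theorem 3.1) and an upper bound (Theorem 3.3).

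Both bounds follow Silverman (1976). The lower bound applies the second moment method to the time spent above a high level, using a bivariate normal estimate from Cramér and Leadbetter (1967). The upper bound passes through a lemma on moduli of continuity, and its proof is omitted. The usual modern route to such lower bounds is to find many weakly correlated variables and compare them with equicorrelated ones by the inequality of Slepian (1962). See Lopes and Yao (2022) for this method, which they trace to Berman, and Gao and Stoev (2020) for related results on arrays.

Our aim is to prove the three theorems with no Gaussian estimate beyond the tail of a single normal variable. At suitably chosen random points the covariance matrix is diagonally dominant. On those points the process is, in law, an independent sample plus an independent remainder, and we simply evaluate it where the sample is largest. This gives the lower bound. One chain of union bounds gives the upper bound.

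The devices are old, and the contribution lies in combining them. The points are chosen by the deletion method (Alon and Spencer, 1992). Splitting a multiple of the identity off a covariance matrix is folklore. Letting an independent part select the location is the idea of Hartigan (2014, Theorem 3.4), who uses successive regression residuals; his is the closest argument known to us. The chaining is that of Fernique (1975).

One qualification is needed. The upper bound in PR rests on an increment bound, PR (3.3)–(3.4), which is first presented as a computation and then called an assumption in Lemma 3.2 there. If it is an assumption, our theorems contain those of PR. If it is not, Theorems 3.3 and 3.4 of PR are false, even for the normal kernel. The bound is in fact incompatible with the other hypotheses, whereas our weaker condition holds in standard examples.

Section 2 gives the assumptions and two covariance estimates. Section 3 gives the theorems, numbered as in PR, and the example.

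## 2. THE SEQUENTIAL ESTIMATOR AND ITS COVARIANCE

The following assumptions are in force throughout. The observations $X_1,X_2,\dots$ are independent, with a uniformly continuous (hence bounded) density $f$. The functions $\delta_t$, $t>0$, are non-negative, bounded and square integrable. For some $\alpha>0$, as $t\to0$,

$$\|\delta_t\|_\infty=O(t^{-1}),\qquad \sup_{|z|>t^\alpha}\delta_t(z)=O(t^\alpha),\qquad \int\delta_t=O(1). \tag{2.1}$$

The bandwidths $h_n>0$ tend to zero, $\gamma_n=\sum_{i=1}^nh_i\to\infty$, and

$$\frac1{\gamma_n}\sum_{i=1}^n h_i^2\int\delta_{h_i}^2\to\gamma\in(0,\infty). \tag{2.2}$$

*Remark :* These assumptions follow from those of PR. There $f$ is Lipschitz, (2.2) is PR (2.19), and the first two parts of (2.1) belong to the definition of a delta-family of positive type. The third part follows from that definition and the tail condition PR (2.26). That display is only partly legible in the copy available to us. In agreement with its use in PR, we read it as $\int_{|z|>u}|z|^\tau\delta_t(z)\,dz=O(t^{\tau+\beta}u^{-\beta})$ with $\tau,\beta\ge0$ and $\tau+\beta>1$. We need nothing from it except bounded total mass.

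Put $D_i(x)=\delta_{h_i}(x-X_i)$. The estimator is $f_n(x)=\gamma_n^{-1}\sum_{i=1}^nh_iD_i(x)$, and its normalized covariance is

$$R_n(x,y)=\gamma_n\operatorname{cov}[f_n(x),f_n(y)]=\frac1{\gamma_n}\sum_{i=1}^nh_i^2\operatorname{cov}[D_i(x),D_i(y)]. \tag{2.3}$$

Let

$$\Delta_n=\frac1{\gamma_n}\sum_{i=1}^nh_i^2,\qquad L_n=-\log\Delta_n .$$

Since $\gamma_n\to\infty$, averaging with the weights $h_i/\gamma_n$ preserves convergence to zero. In particular $\Delta_n\to0$ and $L_n\to\infty$.

We first estimate the variance. We have

$$h_i\operatorname{var}D_i(x)-f(x)h_i\int\delta_{h_i}^2=\int h_i\delta_{h_i}^2(z)[f(x-z)-f(x)]\,dz-h_i[ED_i(x)]^2 .$$

This is bounded in $x$ for each $i$. Split the integral at $|z|=h_i^\alpha$. By (2.1), the right side is $O(\omega(h_i^\alpha)+h_i)$ uniformly in $x$ as $i\to\infty$, where $\omega$ is the modulus of continuity of $f$. Averaging with the weights $h_i/\gamma_n$ gives

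$$R_n(x,x)\to\gamma f(x)\ \text{ uniformly on }\mathbb R,\qquad v:=\sup_{n,x}R_n(x,x)<\infty. \tag{2.4}$$

Next let $J$ be a finite interval and $T_i=\int_JD_i(x)\,dx$. The $T_i$ are bounded by a single constant: use (2.1) for large $i$, and the boundedness of $\delta_{h_i}$ for the rest. Since $D_i\ge0$, the integral of $|\operatorname{cov}[D_i(x),D_i(y)]|$ over $J\times J$ is at most $ET_i^2+(ET_i)^2$. Hence

$$\int_J\int_J|R_n(x,y)|\,dx\,dy=O(\Delta_n). \tag{2.5}$$

## 3. SUPREMUM OF THE RELATED GAUSSIAN PROCESS

As in PR, $\rho_n$ denotes a centred Gaussian process with continuous paths and covariance $R_n$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Theorem 3.1 :** *Under the assumptions of Section 2, let $I$ be an interval of positive length and $M=\sup_If$. For every $c<(2\gamma M)^{1/2}$,*

$$P\Big\{\sup_I\rho_n>cL_n^{1/2}\Big\}\to1\qquad\text{and}\qquad P\Big\{\inf_I\rho_n<-cL_n^{1/2}\Big\}\to1 .$$

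*Proof :* By symmetry we need only treat the supremum. If $M=0$, then $c<0$ and Chebyshev's inequality at a single point suffices. Otherwise choose $a,\varepsilon>0$ and $0<\theta<1$ with

$$c<\theta a\sqrt2,\qquad a^2+\varepsilon<\gamma M.$$

By (2.4), there is a finite interval $J\subset I$ of positive length on which $R_n(x,x)\ge a^2+\varepsilon$ for all large $n$. By (2.5), the mean of $|R_n|$ over $J\times J$ is at most $B\Delta_n$ for some $B>0$. Put $N=\lfloor\varepsilon/(4B\Delta_n)\rfloor$, so that $\log N\sim L_n$.

Draw $U_1,\dots,U_{2N}$ independently and uniformly from $J$. For each $i$, the sum $\sum_{j\ne i}|R_n(U_i,U_j)|$ has mean at most $\varepsilon/2$, so it is at most $\varepsilon$ with probability at least $1/2$. For some outcome, therefore, at least $N$ of these sums are at most $\varepsilon$. Fix $N$ corresponding points $x_1,\dots,x_N$ and discard the others.

The symmetric matrix

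$$\big(R_n(x_i,x_j)\big)_{i,j\le N}-a^2\,\mathrm{Id} \tag{3.1}$$

has diagonal entries at least $\varepsilon$ and absolute off-diagonal row sums at most $\varepsilon$. It is thus non-negative definite, as one sees by using $2|y_iy_j|\le y_i^2+y_j^2$ in its quadratic form. Let $W$ be a centred normal vector with covariance (3.1), and let $Z_1,\dots,Z_N$ be independent standard normal variables, independent of $W$. Then $(\rho_n(x_i))_i$ has the same law as $(aZ_i+W_i)_i$.

Let $i^*$ be the index of the largest $Z_i$. It is independent of $W$, so $EW_{i^*}^2\le v$. Moreover,

$$\max_i\,(aZ_i+W_i)\ge a\max_iZ_i+W_{i^*}.$$

With $u=\theta(2L_n)^{1/2}$, Chebyshev's inequality gives

$$P\Big\{\sup_I\rho_n\le cL_n^{1/2}\Big\}\le\Phi(u)^N+\frac{v}{(\theta a\sqrt2-c)^2L_n}. \tag{3.2}$$

Both terms tend to zero, since $\Phi(u)^N\le e^{-N\varphi(u+1)}$ and $N\varphi(u+1)=e^{(1-\theta^2+o(1))L_n}\to\infty$. ∎

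**Remark 3.2 :** The following variant is needed only for the example. Suppose that $Q_n$ and $R_n-Q_n$ are both measurable covariances. Suppose also that $Q_n$ satisfies (2.4), and satisfies (2.5) with a positive sequence $d_n\to0$ in place of $\Delta_n$. Choose the points using $Q_n$ and $d_n$. Then (3.1) is a sum of two non-negative definite matrices, and the rest of the proof is unchanged. Thus Theorem 3.1 holds with $-\log d_n$ in place of $L_n$.

We turn to the upper bound. Let $k$ be a non-negative, non-decreasing function on $[0,1]$ with $k(0+)=0$ and

$$\int_0^1(-\log u)^{1/2}\,k(du)<\infty. \tag{3.3}$$

Suppose there are numbers $b_n>0$ such that, for all large $n$,

$$E[\rho_n(x)-\rho_n(y)]^2\le k^2\big(|x-y|/b_n\big)\qquad\text{whenever }|x-y|\le b_n, \tag{3.4}$$

and

$$\log b_n\sim\log\Delta_n. \tag{3.5}$$

Condition (3.3) is PR (3.23). The bound PR (3.4) gives (3.4) with $b_n=1$, after a constant is absorbed into $k$. Since $k$ is non-decreasing, it also gives (3.4) with $b_n=\Delta_n$. So (3.3)–(3.5) follow from the conditions used in PR.

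**Theorem 3.3 :** *Suppose that the assumptions of Section 2 and (3.3)–(3.5) hold. Let $I_n$ be intervals of finite lengths $l_n$, let $M_0$ be the supremum of $f$ on $\bigcup I_n$, and suppose that*

$$\varepsilon_0=\inf\{\varepsilon>0:\ l_n\Delta_n^\varepsilon\to0\}<\infty.$$

*Then, for every $c>\{2(1+\varepsilon_0)\gamma M_0\}^{1/2}$,*

$$P\Big\{\sup_{I_n}|\rho_n|>cL_n^{1/2}\Big\}\to0 .$$

*Proof :* For $j\ge0$ put

$$N=1+l_n/b_n,\qquad u_j=e^{-4^j},\qquad t_j=(2\log N)^{1/2}+2^{j+1}.$$

We have $\sum_{j:\,u_j\ge u}2^j\le2(-\log u)^{1/2}$. Integrating against $k(du)$ and using (3.3) gives $\sum_j2^jk(u_j)<\infty$.

Choose a set $G_j\subset I_n$ of at most $N/u_j$ points such that every point of $I_n$ lies within $b_nu_j$ of $G_j$. Fix $m$. To each $x\in G_m$ attach the variable $\rho_n(x)$. To each $x\in G_j$, $j>m$, attach $\rho_n(x)-\rho_n(x')$, where $x'$ is a nearest point of $G_{j-1}$. By (3.4), this difference has standard deviation at most $k(u_{j-1})$.

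The probability that some variable of level $j$ exceeds $t_j$ times its standard deviation in absolute value is at most $(N/u_j)e^{-t_j^2/2}\le u_j$. Add the variables along the chains $x,x',x'',\dots$ down to level $m$, and use the continuity of $\rho_n$. With $\sigma_n^2=\sup_{I_n}R_n(x,x)$, we obtain, outside an event of probability at most $\sum_{j\ge m}u_j$,

$$\sup_{I_n}|\rho_n|\le\sigma_nt_m+\sum_{j\ge m}k(u_j)t_{j+1}\le\Big(\sigma_n+\sum_{j\ge m}k(u_j)\Big)(2\log N)^{1/2}+C_m. \tag{3.6}$$

Here $C_m=2^{m+1}v^{1/2}+4\sum_j2^jk(u_j)$ does not depend on $n$.

By (2.4), $\limsup\sigma_n^2\le\gamma M_0$. By (3.5), $\limsup(\log N)/L_n\le1+\varepsilon_0$. For every sufficiently large $m$, the right side of (3.6) is therefore eventually below $cL_n^{1/2}$. The probability in the theorem then has upper limit at most $\sum_{j\ge m}u_j$. Let $m\to\infty$. ∎

**Theorem 3.4 :** *Suppose that the assumptions of Section 2 and (3.3)–(3.5) hold. Let $I$ be a finite interval of positive length and $M=\sup_If$. Then, in probability,*

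$$L_n^{-1/2}\sup_I\rho_n\to(2\gamma M)^{1/2},\qquad L_n^{-1/2}\inf_I\rho_n\to-(2\gamma M)^{1/2}. \tag{3.7}$$

*Proof :* Combine Theorem 3.1 with Theorem 3.3 for the constant sequence $I_n=I$, for which $\varepsilon_0=0$. ∎

*Remark :* The scale $b_n$ in (3.4) is essential. The unscaled bound PR (3.4), together with (2.4), would keep $R_n$ above a positive constant on a fixed small square for all large $n$. This contradicts (2.5).

*Example :* Let $\delta_t(z)=t^{-1}K(z/t)$, where $K$ is the normal density or a compactly supported density of bounded variation. Then (2.1) holds with $\alpha=1/2$, and (2.2) holds with $\gamma=\int K^2$. If $V$ is the total variation of $K$, then $\int[K(z+w)-K(z)]^2dz\le\|K\|_\infty V|w|$. Hence

$$E[\rho_n(x)-\rho_n(y)]^2\le\frac{\|f\|_\infty}{\gamma_n}\sum_{i=1}^nh_i\int\Big[K\Big(z+\frac{x-y}{h_i}\Big)-K(z)\Big]^2dz\le\frac{Cn|x-y|}{\gamma_n}.$$

A continuous version of $\rho_n$ thus exists by Kolmogorov's criterion, and (3.3) and (3.4) hold with $k(u)=(Cu)^{1/2}$ and $b_n=\gamma_n/n$.

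Now take $h_n=n^{-s}$ with $0<s<1$. Then

$$-\log b_n\sim s\log n,\qquad L_n\sim\min(s,1-s)\log n .$$

For $s\le1/2$, condition (3.5) holds and Theorem 3.4 applies.

For $s>1/2$, put $p=\lfloor n/\log n\rfloor$ and let $Q_n$ be the part of the sum (2.3) with $i>p$. Then $R_n-Q_n=(\gamma_p/\gamma_n)R_p$ and $\gamma_p/\gamma_n\to0$, so $Q_n$ satisfies (2.4). The proof of (2.5) gives $\int_J\int_J|Q_n|=O(h_p)$, and $-\log h_p\sim s\log n$. Remark 3.2 now gives the lower bound with $s\log n$ in place of $L_n$. Inequality (3.6), whose proof did not use (3.5), gives the matching upper bound. Therefore, in probability,

$$L_n^{-1/2}\sup_I\rho_n\to\Big(\frac{s}{1-s}\Big)^{1/2}(2\gamma M)^{1/2}\qquad\Big(\frac12<s<1\Big).$$

For these kernels and bandwidths, and $M>0$, the limit (3.7) thus holds if and only if $s\le1/2$. In particular, take $K$ and $f$ normal and $s=2/3$. Every hypothesis of PR other than the increment bound is satisfied, yet the limit is $\sqrt2$ times the one in (3.7).
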